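\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reff}{r_{\mathrm{eff}}}
\newcommand{\rinfty}{r_{\infty}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{When Is the Spectral Dimension of NTKs Constant?\\
Exact Criteria, Distribution-Free Bounds,\\ and a $(\log n)^2$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effective rank $\reff(\mathbf K)=(\tr\mathbf K)^2/\|\mathbf K\|_F^2$ is a soft count of the directions in a Gram matrix. For i.i.d.\ data and a Neural Tangent Kernel (NTK) $k$, Shukla showed that it concentrates around a constant when $k(x,x)$ and $k(x,x')^2$ are sub-exponential. We assume no moments and find \emph{necessary and sufficient conditions}. Let $a_t$ and $b_t$ be the means of $k(x,x)$ and $k(x,x')^2$ after features are clipped to squared norm $t$. Then $\reff(\mathbf K_n)$ converges in probability to $\rho\in(1,\infty)$ if and only if
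\[
t\Pr(k(x,x)>t)=o(a_t)\qquad\text{and}\qquad a_t^2/b_t\to\rho ,
\]
and all moments then converge. We also give exact criteria for almost sure convergence, polynomial rates, sub-Gaussian concentration and boundedness. At every sample size we determine $\max_{m\le n}\E[\reff(\mathbf K_m)]$ up to absolute constants. Finally, $\liminf_n\E[\reff(\mathbf K_n)]/(\log n)^2$ is at most an absolute constant for every data distribution and every kernel with a separable feature space. A two-layer NTK on the plane attains the order $(\log n)^2$.
\end{abstract}

\section{Introduction}
A wide network trained on $n$ examples behaves like a kernel method built on its $n\times n$ NTK Gram matrix \cite{JGH}. That matrix usually has full rank, although a few directions may carry most of its mass. For which kernels and data does the number of such directions settle down, and how fast can it grow otherwise?

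Following Shukla \cite{Shukla}, we count directions by the \emph{effective rank}
\[
R_n=\reff(\mathbf K_n)=\frac{(\tr\mathbf K_n)^2}{\|\mathbf K_n\|_F^2}.
\]
The main theorem of \cite{Shukla}, Theorem 3.1 there, assumes that both $k(x,x)$ and $k(x,x')^2$ are sub-exponential. It states that $\E R_n\to\rinfty=\E[k(x,x)]^2/\E[k(x,x')^2]$, with sub-Gaussian deviations. Its hypothesis already fails for the ReLU NTK on Gaussian inputs. We determine exactly when a constant limit exists and exactly when the deviations are sub-Gaussian.

\paragraph{Toy intuition.}
Append an eigenvalue $y$ to the spectrum $(1,1,1,1)$. The effective rank becomes $(4+y)^2/(4+y^2)$, which never exceeds $5$ and tends to $1$ as $y\to\infty$. One outlier can therefore collapse the effective rank but can add at most one to it. The first effect produces our necessary conditions, and the second gives upper bounds that need no moments.

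\paragraph{Contributions.}
(1) Necessary and sufficient conditions for the constant-limit law; (2) necessary and sufficient conditions for polynomial rates and for sub-Gaussian concentration; (3) matching finite-sample bounds with absolute constants, and an exact criterion for boundedness; and (4) a universal $(\log n)^2$ barrier to sustained growth, attained by an NTK.

\paragraph{Roadmap.}
Notation is fixed in Section~\ref{sec:setup}, and the exact criteria are in Section~\ref{sec:const}. Section~\ref{sec:free} contains the finite-sample bounds and Section~\ref{sec:growth} the growth barrier. Two NTKs are worked out in Section~\ref{sec:examples}. Earlier work and remaining questions are covered in Sections~\ref{sec:related} and~\ref{sec:discussion}.

\section{Setup and assumptions}\label{sec:setup}
The points $x,x',x_1,x_2,\dots$ are independent with law $\mathcal D$, and $\mathbf K_n=(k(x_i,x_j))_{i,j\le n}$. The following is our only standing assumption.

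\begin{assumption}[Feature map]\label{asmp}
We have $k(x,x')=\ip{\phi(x)}{\phi(x')}$ for a measurable map $\phi$ into a real separable Hilbert space, and $\Pr(k(x,x)>0)>0$.
\end{assumption}

Every continuous positive semidefinite kernel on a subset of $\R^d$ has such a feature map. So does a finite-width NTK, conditionally on the weights.

Write $Y=k(x,x)$, $Y'=k(x',x')$ and $Y_i=k(x_i,x_i)$. Put $a=\E Y$ and $b=\E[k(x,x')^2]$, either of which may be infinite. If $a<\infty$, then $0<b\le a^2$, and we set $\rinfty=a^2/b$.

\paragraph{Notation and conventions.}
Operators carry the Hilbert--Schmidt inner product and norm, and $\reff(0)=0$. Let
\[
A_i=\phi(x_i)\otimes\phi(x_i),\qquad S_n=\sum_{i\le n}A_i,\qquad T_n=\tr S_n=\sum_{i\le n}Y_i .
\]
Since $\tr A_i=\|A_i\|=Y_i$ and $\ip{A_i}{A_j}=k(x_i,x_j)^2$, we have $R_n=\reff(S_n)\le n$. Moreover
\begin{equation}\label{eq:max}
1\le R_n\le\big(T_n/\max_{i\le n}Y_i\big)^2\qquad\text{when }T_n>0 .
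\end{equation}
For $t>0$, the \emph{clipped} operators are $A_i^t=(1\wedge t/Y_i)A_i$, $S_n^t=\sum_{i\le n}A_i^t$ and $\Sigma_t=\E A_1^t$. With $p_t=\Pr(Y>t)$, define
\begin{gather*}
a_t=\E[Y\wedge t]=\int_0^tp_s\,ds,\qquad v_t=\E[(Y\wedge t)^2]=2\int_0^tsp_s\,ds,\qquad \eta(t)=\frac{tp_t}{a_t}\in[0,1],\\
b_t=\|\Sigma_t\|^2=\E\big[k(x,x')^2(1\wedge t/Y)(1\wedge t/Y')\big].
\end{gather*}
The functions $a_t$ and $b_t$ are nondecreasing, $a_t/t$ and $b_t/t^2$ are nonincreasing, and $a_t/t\to0$ as $t\to\infty$. Also $0<b_t\le a_t^2\le v_t$ and $t^2p_t\le v_t\le ta_t$. By independence,
\begin{equation}\label{eq:var}
\Pr(S_n\ne S_n^t)\le np_t,\qquad \E(\tr S_n^t-na_t)^2\le nv_t,\qquad \E\|S_n^t-n\Sigma_t\|^2\le nv_t .
\end{equation}

\section{Constant-limit law and concentration}\label{sec:const}
\begin{theorem}[Exact constant-limit law]\label{thm:const}
For $\rho\in(1,\infty)$ the following are equivalent:
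\begin{enumerate}
\item[(i)] $R_n\to\rho$ in probability;
\item[(ii)] $\E|R_n-\rho|^q\to0$ for every $q>0$;
\item[(iii)] $tp_t/a_t\to0$ and $a_t^2/b_t\to\rho$ as $t\to\infty$.
\end{enumerate}
If $a<\infty$, then $R_n\to\rinfty$ almost surely and in every $L^q$, $q<\infty$. If $a=\infty$, then $\liminf_nR_n=1$ almost surely. Thus $R_n\to\rho$ almost surely if and only if $a<\infty$ and $\rho=\rinfty$.
\end{theorem}

\begin{proof}
Consider the quadratic form $Q(S)=(\tr S)^2-\rho\|S\|^2$. When $T_m>0$ we have $Q(S_m)=T_m^2(R_m-\rho)/R_m$ and $R_m\ge1$. Hence always
\begin{equation}\label{eq:Q}
|Q(S_m)|\le T_m^2\min(\rho,|R_m-\rho|).
\end{equation}
The first three steps prove (i)$\Rightarrow$(iii).

\emph{Step 1: comparing two sample sizes.}
Let $t\to\infty$ and $n=\lceil t/a_t\rceil$. Then $n\to\infty$, $na_t/t\to1$ and $np_t=\eta(t)+o(1)$. For $m\in\{n,2n\}$ and large $t$, the event $\mathcal E_m=\{\max_{i\le m}Y_i\le t\}$ has probability at least $e^{-3}$. On this event $T_m=\tr S_m^t$, and
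\[
\E\exp(\tr S_m^t/t)\le\exp\big((e-1)ma_t/t\big)=O(1).
\]
So $\E[T_m^4\mid\mathcal E_m]=O(t^4)$. By (i), \eqref{eq:Q} and Cauchy--Schwarz, $\E[Q(S_m)\mid\mathcal E_m]=o(t^2)$.

Given $\mathcal E_m$, the points are still i.i.d. Put $\Delta_t=\E[YY'-\rho k(x,x')^2\mid Y,Y'\le t]$. Expanding $Q(S_m)$ and dividing by $m$ gives
\[
-(\rho-1)\E[Y^2\mid Y\le t]+(m-1)\Delta_t=o(t^2/n),\qquad m\in\{n,2n\}.
\]
Subtract the two relations, and then substitute back. This yields
\begin{equation}\label{eq:two}
\Delta_t=o(a_t^2),\qquad(\rho-1)\E[Y^2;Y\le t]=o(ta_t).
\end{equation}

\emph{Step 2: $\eta(t)\to0$.}
Use the second part of \eqref{eq:two} at $2t$. As $\rho>1$ and $a_{2t}\le2a_t$, we get $t(p_t-p_{2t})=o(a_t)$. Therefore $a_{2t}=a_t+tp_t+o(a_t)$, and
\[
\eta(2t)=\frac{2\eta(t)}{1+\eta(t)}+o(1).
\]
Thus $\ell=\limsup_{t\to\infty}\eta(t)\in[0,1]$ satisfies $\ell\ge2\ell/(1+\ell)$, so $\ell\in\{0,1\}$.

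Suppose $\eta(t)\to1$ along a sequence $t\to\infty$. Then $np_t\to1$, so the probability that exactly one of $Y_1,\dots,Y_n$ exceeds $t$ tends to $e^{-1}$. The sum of those $Y_i$ that do not exceed $t$ has mean $na_t(1-\eta(t))=o(t)$. By \eqref{eq:max}, along this sequence $\liminf\Pr(R_n\le1+\varepsilon)\ge e^{-1}$ for every $\varepsilon>0$. This contradicts (i), so $\ell=0$.

\emph{Step 3: identifying the limit.}
The operator $M_t=\E[A_1;Y_1\le t]$ satisfies $Q(M_t)=(1-p_t)^2\Delta_t=o(a_t^2)$. The difference $\Sigma_t-M_t$ is positive semidefinite with trace $tp_t=o(a_t)$, so its norm is also $o(a_t)$. Hence $a_t^2-\rho b_t=Q(\Sigma_t)=o(a_t^2)$, which proves (iii).

\emph{Step 4: the other implications.}
Assume (iii). For large $n$, continuity gives $t_n\to\infty$ with $t_n=na_{t_n}$. At $t=t_n$ we have $np_t=\eta(t)\to0$. Also $v_t\le2a_t\int_0^t\eta(s)\,ds=o(ta_t)$, so $nv_t=o(t^2)$. By \eqref{eq:var},
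\begin{equation}\label{eq:stable}
T_n/t_n\to1\quad\text{and}\quad\|S_n/t_n-\Sigma_{t_n}/a_{t_n}\|\to0\quad\text{in probability}.
\end{equation}
So far only $\eta\to0$ has been used. Since $\|\Sigma_t\|^2/a_t^2\to1/\rho$, (i) follows. Under (i) the sequence $(R_n)$ is tight, so Corollary~\ref{cor:bounded} bounds all its moments uniformly and gives (ii). The proof of that corollary does not use the present section. Clearly (ii) implies (i).

\emph{Step 5: almost sure behaviour.}
If $a<\infty$, then $\E\|A_1\|<\infty$. The strong law in separable Hilbert spaces \cite[Ch.~7]{LT} gives $S_n/n\to\Sigma:=\E A_1$ and $T_n/n\to a$ almost surely. As $\|\Sigma\|^2=b$, we get $R_n\to\rinfty$, and Corollary~\ref{cor:bounded} gives convergence in $L^q$. If $a=\infty$, then $\limsup_nY_{n+1}/T_n=\infty$ almost surely. This is a theorem of Kesten \cite{Kesten}, proved for completeness in Appendix~\ref{app:kesten}. Now \eqref{eq:max} gives $\liminf_nR_n=1$.
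\end{proof}

\begin{remark}[The endpoint $\rho=1$]\label{rem:one}
The remaining finite limit has its own criterion, proved in Appendix~\ref{app:one}. We have $R_n\to1$ in probability, or equivalently in every $L^q$, if and only if $\E[YY'-k(x,x')^2;\,Y,Y'\le t]=o(a_t^2)$.
\end{remark}

When $a<\infty$, define
\[
\xi(x)=2\rinfty\Big(\frac{k(x,x)}a-\frac{\E_{x'}[k(x,x')^2]}b\Big),\qquad\bar\xi_n=\frac1n\sum_{i\le n}\xi(x_i),\qquad\sigma^2=\E[\xi(x)^2].
\]
Then $\E\xi=0$. Since $\E_{x'}[k(x,x')^2]\le\sqrt b\,Y$, the variable $|\xi|$ is at most a constant times $Y$. Let $Z_n=(T_n/n-a,\ S_n/n-\Sigma)$, viewed in the direct sum of $\R$ and the Hilbert--Schmidt operators. Taylor's formula for $(y,S)\mapsto y^2/\|S\|^2$ at $(a,\Sigma)$ gives
\begin{equation}\label{eq:taylor}
|R_n-\rinfty-\bar\xi_n|\le C_{a,b}\|Z_n\|^2\qquad\text{when }\|Z_n\|\le\sqrt b/2 .
\end{equation}

\begin{theorem}[Exact criterion for polynomial rates]\label{thm:rate}
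Let $\rho\in(1,\infty)$ and $0<\beta<1$. Then $R_n-\rho=O_p(n^{-\beta})$ if and only if
\[
p_t=O(t^{-2/(2-\beta)}),\qquad\rho=\rinfty,\qquad\bar\xi_n=O_p(n^{-\beta}).
\]
In particular, $\sqrt n(R_n-\rho)$ is tight if and only if $p_t=O(t^{-4/3})$, $\rho=\rinfty$ and $\sigma<\infty$.
\end{theorem}

\begin{proof}
Let $\alpha=2/(2-\beta)\in(1,2)$ and suppose $p_t=O(t^{-\alpha})$, so that $a<\infty$. At $t=Ln^{1/\alpha}$ we have $np_t=O(L^{-\alpha})$. For fixed $L$, we also have $\|\Sigma-\Sigma_t\|\le a-a_t=O(n^{-\beta/2})$ and $v_t/n=O(n^{-\beta})$. So \eqref{eq:var} gives $\|Z_n\|^2=O_p(n^{-\beta})$, and \eqref{eq:taylor} gives
\begin{equation}\label{eq:linear}
R_n-\rinfty=\bar\xi_n+O_p(n^{-\beta}).
\end{equation}
This proves sufficiency.

For necessity we first show that, for $\theta>0$,
\begin{equation}\label{eq:inverse}
Q(S_n)=O_p(n^{2\theta})\quad\Longrightarrow\quad p_t=O(t^{-1/\theta}).
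\end{equation}
We symmetrize in the manner of Gin\'e and Zinn \cite{GZ}. Let primes denote an independent sample. The sum $S_n+S_n'$ has the law of $S_{2n}$, so
\[
Q(S_n-S_n')=2Q(S_n)+2Q(S_n')-Q(S_n+S_n')=O_p(n^{2\theta}).
\]
The left side has the law of $X=Q(\sum_{i\le n}\epsilon_i(A_i-A_i'))$, where the $\epsilon_i$ are independent uniform signs. Given the data, $X$ is a polynomial of degree at most two in the signs. Bonami's inequality \cite[Ch.~9]{OD} states that $\E_\epsilon X^4\le81(\E_\epsilon X^2)^2$. Paley--Zygmund then gives $\Pr_\epsilon(|X|\ge|\E_\epsilon X|/2)\ge1/144$, so $\E_\epsilon X=O_p(n^{2\theta})$. Because $\|A_i-A_i'\|\ge|Y_i-Y_i'|$,
\[
-\E_\epsilon X=-\sum_{i\le n}Q(A_i-A_i')\ge(\rho-1)\sum_{i\le n}(Y_i-Y_i')^2 .
\]
Hence, for some $L$ and all $n$, $\Pr(\max_{i\le n}|Y_i-Y_i'|\le Ln^\theta)\ge1/2$. It follows that $\Pr(|Y-Y'|>Ln^\theta)\le(\log2)/n$. If $y_0$ is a median of $Y$, then $p_{s+y_0}\le2\Pr(|Y-Y'|>s)$. This proves \eqref{eq:inverse}.

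Now suppose $R_n-\rho=O_p(n^{-\beta})$. Theorem~\ref{thm:const} gives $\eta\to0$. Since $(\log a_t)'=\eta(t)/t$ almost everywhere, $a_t=t^{o(1)}$. By \eqref{eq:stable}, $T_n=O_p(n^{1+\beta/4})$. So \eqref{eq:Q} lets us apply \eqref{eq:inverse} with $\theta=1-\beta/4<1$, which gives $a<\infty$. Thus $\rho=\rinfty$ and $T_n=O_p(n)$. A second application, with $\theta=1-\beta/2$, gives $p_t=O(t^{-\alpha})$. The condition on $\bar\xi_n$ follows from \eqref{eq:linear}.

The last assertion uses the classical fact that, for centered real i.i.d.\ variables, $\sqrt n\,\bar\xi_n$ is tight exactly when their variance is finite \cite[\S10.1]{LT}.
\end{proof}

\begin{theorem}[Exact criterion for concentration]\label{thm:conc}
Let $\rho\in(1,\infty)$. There are $c,C>0$ with
\begin{equation}\label{eq:conc}
\Pr(|R_n-\rho|>\varepsilon)\le C\exp\big(-cn\min(\varepsilon^2,1)\big)\qquad\text{for all }n\ge1,\ \varepsilon>0
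\end{equation}
if and only if $k(x,x)$ is sub-exponential and $\rho=\rinfty$. In that case there are $c',C'>0$ with
\begin{equation}\label{eq:bern}
\Pr\Big(|R_n-\rinfty|>\sigma\sqrt{2u/n}+C'u/n\Big)\le4e^{-u}\qquad\text{for }1\le u\le c'n,
\end{equation}
and $\sigma$ cannot be replaced by a smaller number.
\end{theorem}

\begin{proof}
Assume \eqref{eq:conc}. By Borel--Cantelli, $R_n\to\rho$ almost surely, so $a<\infty$ and $\rho=\rinfty$. Choose $L$ with $(1+1/L)^2<(1+\rho)/2$. On the event $\{T_n\le2an,\ Y_{n+1}>2aLn\}$, \eqref{eq:max} gives $R_{n+1}<(1+\rho)/2$. This event has probability at least $p_{2aLn}/2$. Hence $p_t$ decays exponentially.

For the converse we use Bernstein's inequality in Hilbert space \cite{PS}. If the $V_i$ are i.i.d.\ and centered, with $\E\|V_i\|^j\le\frac12j!\,s^2B^{j-2}$ for all $j\ge2$, it states that
\[
\Pr\Big(\Big\|\frac1n\sum_{i\le n}V_i\Big\|>s\sqrt{2u/n}+2Bu/n\Big)\le2e^{-u}.
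\]
When $\|V_i\|$ is sub-exponential, the hypothesis holds with $s^2=\E\|V_i\|^2$ and some $B$. Apply the inequality to $\bar\xi_n$ and to $Z_n$. For $1\le u\le c'n$ with $c'$ small, the second application gives $\|Z_n\|\le C''\sqrt{u/n}\le\sqrt b/2$. Then \eqref{eq:taylor} proves \eqref{eq:bern}.

For $\varepsilon\le1$, \eqref{eq:conc} follows by taking $u$ to be a small multiple of $n\varepsilon^2$; it is trivial if this $u$ is below $1$. The case $\varepsilon>1$ follows by monotonicity. Finally, \eqref{eq:taylor} shows that $\sqrt n(R_n-\rinfty)$ converges in law to $\mathcal N(0,\sigma^2)$. Letting $n\to\infty$ and then $u\to\infty$ shows that $\sigma$ is optimal.
\end{proof}

\begin{remark}[The cap on the exponent is needed]
The bound in \cite{Shukla} is stated with exponent $cn\varepsilon^2$ for all $\varepsilon$. Tail assumptions cannot give this, or any exponent $cn\,\omega(\varepsilon)$ with $\omega(\varepsilon)\to\infty$ as $\varepsilon\to\infty$. Take $k(x,x')=\mathbf 1\{x=x'\}$ on $\mathbb N$, the tangent kernel of a lookup table. For $j\ge1$, spread mass $2^{-j}$ uniformly over the $j$th of a sequence of disjoint blocks, of size $L_j$. Take $L_1=1$, so that $\rinfty\le4$. For $j\ge2$ choose $L_j>16$ with $\omega(L_j/4)\ge j^2$. Conditioning all points to lie in block $j$ gives $\Pr(R_n-\rinfty>L_j/4)\ge2^{-jn-1}$ for large $n$. This rules out every $c>0$.
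\end{remark}

\section{Distribution-free bounds: tails, size, boundedness}\label{sec:free}
The results of this section hold at every sample size, with absolute constants. They therefore also apply when the kernel or the data law changes with $n$.

\begin{lemma}[Subadditivity]\label{lem:sub}
For positive semidefinite operators of finite rank, $\reff(A+B)\le\reff(A)+\reff(B)$. Consequently $R_n\le\reff(S_n^t)+N_t$, where $N_t=\#\{i\le n:Y_i>t\}$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and $\ip AB\ge0$,
\[
\tr(A+B)=\sqrt{\reff(A)}\,\|A\|+\sqrt{\reff(B)}\,\|B\|\le\sqrt{\reff(A)+\reff(B)}\,\|A+B\|.
\]
For the second claim, $S_n-S_n^t$ is a sum of $N_t$ positive operators of rank one.
\end{proof}

For $w>0$ let $\tau(w)=\inf\{t\ge0:p_t\le w\}$. Then $p_{\tau(w)}\le w$, and $\Pr(Y\ge\tau(w))\ge w$ if $\tau(w)>0$.

\begin{lemma}[Clipping at a quantile]\label{lem:clip}
Let $u>0$ and $t=\tau(u/n)$. Each of the following holds with probability at least $1-3e^{-u/8}$:
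\begin{enumerate}
\item[(a)] $R_n\le2u$, if $t=0$;
\item[(b)] $R_n\le2u+8na_t^2/v_t$, if $t>0$;
\item[(c)] $R_n\le2u+16a_t^2/b_s$, for any fixed $s\in(0,t]$ with $n\sqrt{b_s}\ge us$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V$ be a sum of independent $[0,1]$-valued variables. Chernoff's bounds give $\Pr(V\ge2\mu)\le e^{-\mu/3}$ for $\mu\ge\E V$, and $\Pr(V\le\E V/2)\le e^{-\E V/8}$. In particular $N_t\le2u$ except with probability $e^{-u/8}$. This proves (a), since $R_n\le N_0$.

If $t>0$, then $n\Pr(Y\ge t)\ge u$, so $na_t/t\ge u$ and $nv_t/t^2\ge u$. Hence each of
\[
\tr S_n^t\le2na_t,\qquad\sum_{i\le n}(Y_i\wedge t)^2\ge nv_t/2
\]
fails with probability at most $e^{-u/8}$. The last sum is at most $\|S_n^t\|^2$, so Lemma~\ref{lem:sub} gives (b).

For (c), the variables $\ip{A_i^s}{\Sigma_s}/(s\sqrt{b_s})$ lie in $[0,1]$, and their sum has mean $n\sqrt{b_s}/s\ge u$. Except with probability $e^{-u/8}$,
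\[
\|S_n^t\|\ge\ip{S_n^t}{\Sigma_s}/\sqrt{b_s}\ge\ip{S_n^s}{\Sigma_s}/\sqrt{b_s}\ge n\sqrt{b_s}/2 .
\]
Use this in place of the previous lower bound on $\|S_n^t\|$.
\end{proof}

\begin{theorem}[Matching finite-sample bounds]\label{thm:free}
Define
\[
\Lambda_n=\sup_{t>0}\frac{a_t^2}{b_t+(p_t+1/n)v_t}\le n .
\]
For all $n\ge1$ and $u>0$,
\[
\Pr\big(R_n>u(2+48\Lambda_n)\big)\le3e^{-u/8}.
\]
If $\Lambda_n>256$, some $m\le n$ satisfies $\Pr(R_m\ge\Lambda_n/256)\ge1/2$. In all cases
\[
\frac{\Lambda_n}{512}-\frac12\le\max_{m\le n}\E R_m\le48+1152\Lambda_n .
\]
\end{theorem}
\begin{proof}
For the tail bound we may assume $u\ge1$ and, by Lemma~\ref{lem:clip}(a), that $t=\tau(u/n)>0$. Then $p_t+1/n\le2u/n$, so $a_t^2\le\Lambda_n(b_t+2uv_t/n)$. If $b_t\le uv_t/n$, then $8na_t^2/v_t\le24u\Lambda_n$, and part (b) of the lemma applies. Otherwise $b_t>uv_t/n\ge u^2t^2/n^2$. Part (c) then applies with $s=t$, and $16a_t^2/b_t\le48\Lambda_n$.

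For the lower bound, fix $t$ and put $w=p_t+1/n$ and $\lambda=a_t^2/(b_t+wv_t)$. Suppose $\lambda\ge256$. Since $\lambda\le1/w$, the integer $m=\lfloor1/(4w)\rfloor$ satisfies $1/(8w)\le m\le n$. Thus $b_t+v_t/m\le8a_t^2/\lambda$. By \eqref{eq:var} and the inequalities of Chebyshev and Markov,
\[
\Pr(S_m\ne S_m^t)\le\frac14,\qquad\Pr\Big(\tr S_m^t<\frac{ma_t}2\Big)\le\frac{32}\lambda\le\frac18,\qquad\Pr\Big(\|S_m^t\|^2>\frac{64m^2a_t^2}\lambda\Big)\le\frac18 .
\]
So $\Pr(R_m\ge\lambda/256)\ge1/2$. Let $\lambda$ approach $\Lambda_n$ along a sequence on which $m$ is constant. The bounds on the mean follow from the two probability bounds, because $\Lambda_n$ is nondecreasing.
\end{proof}

\begin{corollary}[Exact criterion for boundedness]\label{cor:bounded}
The following are equivalent: (i) $(R_n)$ is tight; (ii) $\sup_n\E R_n<\infty$; (iii) $\sup_n\E e^{cR_n}<\infty$ for some $c>0$; (iv) $a_t=O(\sqrt{b_t}+tp_t)$ as $t\to\infty$.
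\end{corollary}
\begin{proof}
By Theorem~\ref{thm:free}, (i) implies $\sup_n\Lambda_n<\infty$, which implies (iii). Clearly (iii)$\Rightarrow$(ii)$\Rightarrow$(i). Next, $\sup_n\Lambda_n=\sup_ta_t^2/(b_t+p_tv_t)$. On $(0,t_0]$ this ratio is at most $t_0^2/b_{t_0}$, so only large $t$ matters. The inequalities
\[
\frac{b_t}{a_t^2}+\eta(t)^2\le\frac{b_t+p_tv_t}{a_t^2}\le\frac{b_t}{a_t^2}+\eta(t)
\]
show that the supremum is finite exactly when (iv) holds.
\end{proof}

\section{Infinite trace: how fast can the effective rank grow?}\label{sec:growth}
For Mercer eigenvalues $\lambda_i\sim ci^{-\alpha}$ with $1/2<\alpha<1$, the first $N$ population eigenvalues have effective rank of order $N^{2(1-\alpha)}$ \cite[Theorem 6.1]{Shukla}. One might expect polynomial growth in the sample size as well. No fixed kernel and data law can sustain it.

\begin{theorem}[The $(\log n)^2$ barrier]\label{thm:growth}
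For every $k$ and $\mathcal D$ satisfying Assumption~\ref{asmp},
\[
\liminf_{n\to\infty}\frac{\E R_n}{(\log_2n)^2}\le130^2 .
\]
There are a two-layer NTK and a density on $\R^2$ for which $\E R_n/(\log n)^2$ has a positive limit.
\end{theorem}

\begin{proof}
The example is given in Section~\ref{sec:examples}. For the upper bound, suppose to the contrary that
\begin{equation}\label{eq:contra}
\E R_n\ge(130\log_2n)^2\qquad\text{for all large }n.
\end{equation}
We show that \eqref{eq:contra} forces $a_t$ to grow too slowly to support it.

Fix $j_0\ge1$ with $2^{-j_0}<p_0$. For $j\ge j_0$ put
\[
\tau_j=\tau(2^{-j})>0,\qquad h_j=2^ja_{\tau_j}/\tau_j .
\]
From $\Pr(Y\ge\tau_j)\ge2^{-j}$ we get $h_j\ge1$ and $v_{\tau_j}\ge2^{-j}\tau_j^2$. Since $a_t/t$ is nonincreasing, $h_{j+1}\le2h_j$. Lemma~\ref{lem:clip}(b) with $u=n2^{-j}$ gives, for every $n$,
\begin{equation}\label{eq:h}
\Pr(R_n>10n2^{-j}h_j^2)\le3\exp(-n2^{-j}/8).
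\end{equation}

\emph{Step 1: $h_j$ controls the growth of $a_t$.}
If $h_j\le4$, then \eqref{eq:h} with $n=16j2^j$ gives $\E R_n\le2560j+3ne^{-2j}=O(j)$. By \eqref{eq:contra}, therefore, $h_j>4$ for all large $j$. Moreover
\[
a_{\tau_j}-a_{\tau_{j-1}}=\int_{\tau_{j-1}}^{\tau_j}p_s\,ds\le2^{1-j}\tau_j=2a_{\tau_j}/h_j .
\]
For large $j$ it follows that
\begin{equation}\label{eq:incr}
\log(a_{\tau_j}/a_{\tau_{j-1}})\le-\log(1-2/h_j)\le4/h_j .
\end{equation}

\emph{Step 2: choosing sample sizes at which rare events are harmless.}
The exceptional event in \eqref{eq:h} can dominate $\E R_n$ if the sequence $h$ has recently dropped sharply. To measure such drops, define for $j>j_0$
\[
\delta_j=\log_2\frac{2h_{j-1}}{h_j}\ge0,\qquad D_j=\sum_{j_0<i\le j}2^{i-j}\delta_i,\qquad u_j=\lfloor12D_j\rfloor+1 .
\]
Telescoping and $h_J\ge1$ give $\sum_{j_0<j\le J}\delta_j\le J+O(1)$. Hence
\begin{equation}\label{eq:avg}
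\sum_{j_0<j\le J}u_j\le25J+O(1).
\end{equation}
For $1\le l\le j-j_0$ we have $\log_2(h_{j-l}/h_j)=-l+\sum_{j-l<i\le j}\delta_i\le-l+2^{l-1}D_j$. Since $(\log2)/12<1/16$,
\begin{equation}\label{eq:back}
h_{j-l}^2\le4^{-l}h_j^2\exp(2^lu_j/16).
\end{equation}

Take $n=u_j2^j$, and let $\mathcal G_l=\{R_n\le10\cdot2^lu_jh_{j-l}^2\}$ for $0\le l\le j-j_0$. By \eqref{eq:h}, $\Pr(\mathcal G_l^c)\le3\exp(-2^lu_j/8)$. Split the expectation according to the first $l$ for which $\mathcal G_l$ occurs. If $l\ge1$, then $\mathcal G_{l-1}$ has failed. If there is no such $l$, use $R_n\le n$. With \eqref{eq:back}, as $j\to\infty$,
\begin{align*}
\E R_n&\le10u_jh_j^2+\sum_{l=1}^{j-j_0}30\cdot2^lu_jh_{j-l}^2\exp(-2^lu_j/16)+3n\exp(-n2^{-j_0}/8)\\
&\le40u_jh_j^2+o(1).
\end{align*}
Since $\log_2n\ge j$, \eqref{eq:contra} gives $(130j)^2\le41u_jh_j^2$ for large $j$. Using $\sqrt u\le(u+25)/10$,
\[
\frac1{h_j}\le\frac{\sqrt{41}}{130}\cdot\frac{u_j+25}{10j}.
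\]
Insert this into \eqref{eq:incr} and sum by parts using \eqref{eq:avg}. We obtain
\[
\log a_{\tau_J}\le\frac{20\sqrt{41}}{130}\log J+O(1).
\]
As $20\sqrt{41}<130$, this shows that $a_{\tau_J}=o(J)$.

\emph{Step 3: the contradiction.}
Let $u=8\log n$, $t=\tau(u/n)$, $s=\tau_{j_0}$ and $J=\lceil\log_2n\rceil$. For large $n$ we have $s\le t\le\tau_J$ and $n\sqrt{b_s}\ge us$. Lemma~\ref{lem:clip}(c) and $R_n\le n$ give
\[
\E R_n\le16\log n+16a_{\tau_J}^2/b_s+3=o((\log n)^2),
\]
contrary to \eqref{eq:contra}.
\end{proof}

\begin{remark}[Only the lower limit can be bounded]\label{rem:limsup}
For any positive sequence $\varepsilon_n\to0$, there are $k$ and $\mathcal D$ with $\E R_n\ge\varepsilon_nn$ for infinitely many $n$. The construction is in Appendix~\ref{app:limsup}.
\end{remark}

\section{Examples (ReLU and cosine NTKs)}\label{sec:examples}
\textbf{Setup.} For $\gamma>0$, draw inputs in $\R^2$ from the Student-type density $f(x)=\frac\gamma\pi(1+\|x\|^2)^{-1-\gamma}$. Then $\Pr(1+\|x\|^2>t)=t^{-\gamma}$ for $t\ge1$. Both kernels below have $p_t\sim t^{-\gamma}$. So $a<\infty$ exactly when $\gamma>1$, and $\eta(t)\to\max(1-\gamma,0)$. For $\gamma\ne1$, Theorem~\ref{thm:const} and Corollary~\ref{cor:bounded} give the entries of the following table. The row $\gamma=1$ is proved below.

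\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
 & ReLU NTK & Cosine NTK\\
\midrule
$\gamma>1$ & constant limit, a.s.\ and in $L^q$ & constant limit, a.s.\ and in $L^q$\\
$\gamma=1$ & constant limit in $L^q$, not a.s. & $\E R_n\sim c(\log n)^2$\\
$\gamma<1$ & bounded mean, no constant limit $>1$ & bounded mean, no constant limit $>1$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{ReLU.} Up to scale, the bias-free two-layer NTK \cite{BM} is
\[
k(x,x')=\|x\|\|x'\|\kappa(\theta),\qquad\kappa(\theta)=\frac{\sin\theta+2(\pi-\theta)\cos\theta}{2\pi},
\]
where $\theta$ is the angle between $x$ and $x'$. Here $\theta$ is uniform on $[0,\pi]$ and independent of the norms. So for every $t$,
\[
a_t^2/b_t=1/\E[\kappa(\theta)^2]=24\pi^2/(4\pi^2+15)\approx4.35 .
\]
By Theorem~\ref{thm:const} this is the limit in $L^q$ even at $\gamma=1$, where $a=b=\infty$. For $\gamma>1$ we have $\xi=0$, so the rate $n^{-1/2}$ holds exactly when $\gamma\ge4/3$.

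If the inputs are instead standard Gaussian, then $Y$ is exponential and Theorem~\ref{thm:conc} applies. The hypothesis of \cite{Shukla} fails there, because a product of two independent exponential variables has no exponential moment.

\textbf{Cosine.} Consider the network $\sqrt{2/m}\sum_{l\le m}c_l\cos(\ip{w_l}x+\vartheta_l)$, with trainable standard Gaussian $c_l,w_l$ and frozen uniform phases $\vartheta_l$. Its infinite-width NTK is
\[
k(x,x')=(1+\ip x{x'})e^{-\|x-x'\|^2/2},\qquad Y=1+\|x\|^2 .
\]
Since $k(x,x')^2\le YY'e^{-\|x-x'\|^2}$, Young's convolution inequality gives
\[
b\le\pi\int(1+\|x\|^2)^2f(x)^2\,dx=\frac{\gamma^2}{2\gamma-1}\qquad(\gamma>1/2).
\]
For $1/2<\gamma<1$, the moment ratio $a^2/b$ is therefore infinite while $\E R_n$ stays bounded.

Now let $\gamma=1$. For $t\ge1$ we have $a_t=1+\log t$ and $v_t=2t-1$. By \eqref{eq:stable}, $T_n/(n\log n)\to1$ in probability. The law of large numbers for integrable U-statistics gives $n^{-2}\sum_{i\ne j}k(x_i,x_j)^2\to b$. As $\Pr(Y^2>y)=y^{-1/2}$ for $y\ge1$, the Laplace transform of $n^{-2}\sum_iY_i^2$ tends to $e^{-\sqrt{\pi s}}$. This is the transform of $\pi/(2G^2)$, with $G$ standard normal. Hence
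\[
\frac{R_n}{(\log n)^2}\xrightarrow{d}\frac1{b+\pi/(2G^2)} .
\]
Splitting the supremum at $t=1$ and $t=n$ shows that $\Lambda_n=O((\log n)^2)$. By Theorem~\ref{thm:free}, the left side is uniformly integrable. Its mean thus converges to a positive number, which completes the proof of Theorem~\ref{thm:growth}.

\section{Related work}\label{sec:related}
\textbf{Effective rank of Gram matrices.} The closest work is \cite{Shukla}, from which we take the question and the formula for $\rinfty$. The same statistic is called the participation ratio, and Chun, Canatar, Chung and Lee \cite{CCCL} study and correct its finite-sample bias. For kernels with unit diagonal it is the R\'enyi kernel entropy mode count of Jalali, Li and Farnia \cite{JLF}; see \cite{FJO} for recent finite-sample work on such scores. Lemma~\ref{lem:sub} is elementary, and related inequalities for stable ranks appear in \cite{IS}.

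\textbf{Laws of large numbers for kernels.} Koltchinskii and Gin\'e \cite{KG} prove that the spectrum of $\mathbf K_n/n$, with its diagonal deleted, converges almost surely in $\ell_2$ to the population spectrum when $b<\infty$. Almost sure convergence of $R_n$ for $a<\infty$ and the bound \eqref{eq:bern} follow directly from classical Hilbert-space results. Our contributions are the converses, the infinite-trace theory, and the control of moments without tail assumptions. The use of symmetrization and Paley--Zygmund to obtain necessary conditions comes from \cite{GZ}.

\textbf{Self-normalized sums.} The condition $\eta\to0$ is the classical criterion for relative stability of $T_n$. Its relation to $\max_iY_i/T_n$ is treated by O'Brien \cite{OB}. The scalar ratio $\sum_iY_i^2/T_n^2$, which is the diagonal part of $1/R_n$, is studied in \cite{MO,FJT}, and Appendix~\ref{app:one} uses the Laplace-transform method of that literature. For $R_n$, one must also exclude cancellation between diagonal and off-diagonal fluctuations, which is the purpose of \eqref{eq:two}. Corollary~\ref{cor:bounded} parallels the theorem of Gin\'e, G\"otze and Mason \cite{GGM} that tight self-normalized sums are uniformly sub-Gaussian.

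\section{Discussion and limitations}\label{sec:discussion}
The data are i.i.d.\ and the kernel does not depend on the sample, so kernels trained on the same data are not covered. The absolute constants are not optimized. The two-sided bound of Theorem~\ref{thm:free} concerns $\max_{m\le n}\E R_m$; Theorem~\ref{thm:growth} and Remark~\ref{rem:limsup} show that $\E R_n$ itself can oscillate widely. We do not characterize almost sure convergence to $1$, or convergence of the mean when $R_n$ remains random in the limit.

\section{Conclusion}
A constant spectral dimension above $1$ is equivalent to relative stability of the trace together with convergence of the clipped moment ratio. A first moment of $k(x,x)$ is exactly what makes the convergence almost sure, and an exponential moment is exactly what makes it sub-Gaussian. Without any moments, the fastest order of growth that the mean effective rank can sustain is $(\log n)^2$.

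\appendix

\section{Dominant terms when $a=\infty$}\label{app:kesten}
We use L\'evy's conditional Borel--Cantelli lemma: almost surely, a series of adapted $[0,1]$-valued variables converges if and only if the series of their conditional means does.

Fix an integer $L\ge1$ and put $s_n=L(1+T_n)$, so that $s_n\to\infty$ almost surely. Let $\mathcal B$ be the event that $Y_{n+1}\le s_n$ for all large $n$. By the lemma, $\sum_np_{s_n}<\infty$ almost surely on $\mathcal B$. The variable $W_n=(Y_{n+1}\wedge s_n)p_{s_n}/a_{s_n}$ lies in $[0,1]$ and has conditional mean $p_{s_n}$ given $x_1,\dots,x_n$. So $\sum_nW_n<\infty$ almost surely on $\mathcal B$. On $\mathcal B$, for large $n$,
\[
\log a_{s_{n+1}}-\log a_{s_n}\le(s_{n+1}-s_n)p_{s_n}/a_{s_n}=LW_n .
\]
Thus $\Pr(\mathcal B)>0$ would force $a<\infty$. If $a=\infty$, then almost surely, for every $L$, we have $Y_{n+1}>LT_n$ infinitely often.

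\section{The criterion in Remark~\ref{rem:one}}\label{app:one}
Let $H=YY'-k(x,x')^2\in[0,YY']$ and $\zeta(t)=\E[H;Y,Y'\le t]\le a_t^2$. Step 1 in the proof of Theorem~\ref{thm:const} is valid for $\rho=1$. It shows that $R_n\to1$ in probability implies $\zeta(t)=o(a_t^2)$.

Conversely, assume $\zeta(t)=o(a_t^2)$. For $s>0$ put $\varphi(s)=\E e^{-sY}$ and $\psi(s)=\E[He^{-s(Y+Y')}]$. As $s\downarrow0$,
\[
\psi(s)\le\E[He^{-s\max(Y,Y')}]=\int_0^\infty e^{-u}\zeta(u/s)\,du=o(a_{1/s}^2),
\]
by dominated convergence and $a_{u/s}\le(1+u)a_{1/s}$. Also $sa_{1/s}\le2(1-\varphi(s))$ and $\psi(s)\le\varphi'(s)^2$. Given $\varepsilon>0$, there is therefore $s_0>0$ with $s\psi(s)\le\varepsilon(1-\varphi(s))|\varphi'(s)|$ on $(0,s_0]$.

The identity $T^{-2}=\int_0^\infty se^{-sT}ds$ gives
\[
\E[1-1/R_n;\,T_n>0]=n(n-1)\int_0^\infty s\psi(s)\varphi(s)^{n-2}\,ds .
\]
The range $s\le s_0$ contributes at most $\varepsilon n(n-1)\int_0^1(1-y)y^{n-2}dy=\varepsilon$. The case $n=2$ shows that $\int_0^\infty s\psi(s)\,ds\le1/2$. So the range $s>s_0$ contributes at most $n^2\varphi(s_0)^{n-2}\to0$. Since $\Pr(T_n=0)\to0$, we get $R_n\to1$ in probability. Corollary~\ref{cor:bounded} gives convergence in every $L^q$.

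\section{The construction in Remark~\ref{rem:limsup}}\label{app:limsup}
Partition $\mathbb N$ into finite blocks, and let $k(x,x')=y_j\mathbf 1\{x=x'\}$ for $x$ in block $j$. The parameters are chosen recursively, starting from $w_1=1$ and $n_0=0$. Given $w_j$, choose $n_j>n_{j-1}$ with $\varepsilon_{n_j}\le w_j/2$, and set $w_{j+1}=w_j/(4n_j)$. Spread mass $w_j-w_{j+1}$ uniformly over block $j$.

Among the first $n_j$ points, let $N$ be the number in block $j$, and let $\mathcal E$ be the event that none lies in a later block. Then
\[
\E[N;\mathcal E]=n_j(w_j-w_{j+1})(1-w_{j+1})^{n_j-1}\ge\tfrac9{16}n_jw_j .
\]
As $y_j$ and the size of block $j$ tend to infinity, $R_{n_j}-N\to0$ in probability on $\mathcal E\cap\{N\ge1\}$. Choose both large enough that $\E[R_{n_j};\mathcal E]\ge n_jw_j/2\ge\varepsilon_{n_j}n_j$. Later choices do not change this expectation.

\end{document}
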